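# An $O((\log n)^{1/2+\varepsilon})$-Approximation for d-Dimensional Arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In d-dimensional arrangement, the $n$ vertices of a weighted graph must be placed at distinct points of $\mathbb Z^d$ so that the total edge length is minimum. We give a randomized polynomial time $O((\log n)^{1/2+\varepsilon})$-approximation algorithm for every fixed $d\ge 2$ and $\varepsilon>0$. The arrangement fits in a cube with about $(1+\eta)n$ points, for any fixed $\eta>0$. We do not treat the variant in which the cube has no spare points. The best previous guarantee was $O(\log n)$, due to Rotter and Vygen, who also showed that the published proof of an $O(\sqrt{\log n})$ guarantee is invalid. Our result recovers the exponent $1/2$ up to $\varepsilon$. The algorithm applies divide and conquer to the distance scales of a linear programming solution. It splits the solution into a Euclidean part and a sequence of layers whose costs add in squares.

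## 1 Introduction

Placing a circuit on a chip so that its wires are short is a basic task in VLSI design. The following problem is its standard abstraction.

**Definition 1.1.** (d-DIMENSIONAL ARRANGEMENT) *Given a graph $(V,E)$ with $n$ vertices and positive integer weights $w_{uv}$, find an injective map $\phi:V\to\mathbb Z^d$ that minimizes*
$$\sum_{(u,v)\in E} w_{uv}\,\|\phi(u)-\phi(v)\|_1 .$$
*We denote the minimum by $OPT$.*

Hansen [14] gave an $O(\log^2 n)$-approximation. Even, Naor, Rao and Schieber [9] attacked the problem with spreading metrics, through a linear arrangement problem in which an edge of length $\ell$ costs $\ell^{1/d}$. Charikar, Makarychev and Makarychev [8] proved that recursive balanced partitioning approximates the latter problem within $O(\sqrt{\log n})$, and stated the same guarantee for the grid.

Rotter and Vygen [18] then found that the optima of the two problems can differ by a factor of $\Theta(\log n)$. This leaves the linear arrangement theorem of [8] intact, but invalidates its application to the grid. They proved an $O(\log n)$ guarantee by combining [9] with the tree embeddings of [10]. To our knowledge this is the best published guarantee for $d\geq2$, whether the host is $\mathbb Z^d$ or a cube (see [13]).

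For $d=1$, the methods of Arora, Rao and Vazirani [2] give $O(\sqrt{\log n}\log\log n)$ [7, 11], and a recent preprint gives $O(\sqrt{\log n})$ [16].

**Our results.**

We show that the exponent claimed in [8] can be approached arbitrarily closely in every dimension.

**Theorem 1.1.** *Fix $d\ge2$ and $\varepsilon,\eta>0$. There is a randomized algorithm, running in expected polynomial time, that finds an arrangement of expected cost $O((\log n)^{1/2+\varepsilon})\,OPT$. The arrangement lies in a cube of side $\lceil((1+\eta)n)^{1/d}\rceil$.*

Since $OPT$ refers to all of $\mathbb Z^d$, the guarantee also holds when the host is any cube at least this large. Our proof needs the spare points, so it does not cover the cube of side $\lceil n^{1/d}\rceil$ used in [18]. The degree of the running time depends on $d$ and $\varepsilon$.

The algorithm has three steps:

1. Solve a relaxation that describes a random coordinate of the optimal arrangement;
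2. Turn the solution into a Euclidean embedding in which every vertex has inverse $d$-th power distances summing to at most $1$;
3. Project the embedding to the grid and remove the collisions.

Step 2 is the main difficulty. In the grid itself, each of the $\log n$ distance scales contributes a constant to that sum, so distances must grow by $(\log n)^{1/d}$. Passing from the relaxation to Euclidean space costs another $\sqrt{\log n}$. For $d=2$ the product is $\log n$, and nothing is gained.

We keep these two losses from multiplying. At a given scale, we regress the position of each vertex on the positions of a few nearby landmarks. The predicted part can be made Euclidean at small cost. The residuals at different scales satisfy an approximate Pythagorean inequality, so we can afford to amplify each of them separately. A recursion of constant depth keeps the number of landmarks small.

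We use several known ideas: local distributions [19], the round-or-cut use of the ellipsoid method [5], Huber's robust loss [15], random projections for layout problems [3], and randomly shifted grids [1]. At the bottom of the recursion we use the zero sets of Chang, Naor and Ren [6], which build on [2, 17].

In Section 2 we define spreading embeddings and show how to round them. In Section 3 we show how to find a cheap spreading embedding. In Section 4 we combine the two results.

Throughout, logarithms are binary, hidden constants may depend on $d,\varepsilon,\eta$, and $n$ is sufficiently large. We let $k$ be an integer, specified in Section 3, with $\log n+1\le k\le2\log n$. Real random variables are sampled to polynomially many bits.

## 2 Spreading Embeddings

**Definition 2.1.** (SPREADING EMBEDDING) *A map $F$ from $V$ to Euclidean space is spreading if for every $x\in V$,*
$$\sum_{y\ne x}\|F(x)-F(y)\|^{-d}\le1 .$$

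**Theorem 2.1.** *Given a spreading embedding $F$, we can find in expected polynomial time a random arrangement $\phi$ in the cube of Theorem 1.1 such that, for all $u,v$,*
$$\mathbb E\|\phi(u)-\phi(v)\|_1=O((\log\log n)^2)\,\|F(u)-F(v)\| .$$

Let $\lambda=\log k$ and $h=\lambda^{-2}$. In this section we identify $v$ with the vector $\lambda^2F(v)$. Then
$$\sum_{y\neq x}\|x-y\|^{-d}\le h^2,\qquad \|x-y\|\ge\lambda^2\quad(x\neq y),$$
and our goal is expected length $O(\|u-v\|)$.

Choose $N=2^Jr_0$, with an integer $r_0$ between $\lambda^2$ and $2\lambda^2+2$, such that $(1+\eta/2)n\le N^d\le(1+\eta)n$. The *scales* are $N,N/2,\dots,r_0$. There are at most $k$ of them. An *$r$-cell* is a half-open cube of the standard grid of side $r$.

We work on the torus $(\mathbb R/N\mathbb Z)^d$, whose $\ell_\infty$ distance we denote by $|\cdot|$. This suffices, since folding each cycle onto a path at most doubles lengths.

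### 2.1 Projection

The procedure $\mathit{Place}(P,R,j)$ takes a set $P\subseteq V$, a scale $R$ and a depth $j$. It returns a map $\beta:P\to[0,R)^d$. The initial call is $\mathit{Place}(V,N,0)$.

1. Pick independent standard Gaussian matrices $A,A'$ with $d$ rows, uniform vectors $\sigma,\sigma'\in[0,R)^d$, and a uniform $\vartheta\in(0,2^{-j}h)$. Let $\Gamma x=2^jAx+\sigma$ and $\Gamma'x=2^jA'x/k+\sigma'$.
2. For $r\le R$, call $x,y\in P$ *$r$-mates* if $\Gamma x,\Gamma y$ lie in one $R$-cell and $\Gamma'x,\Gamma'y$ lie in one $r$-cell. Let $\mathit{load}_r(x)$ be $r^{-d}$ times the number of $r$-mates $y\neq x$ such that the $r$-cells of $\Gamma x$ and $\Gamma y$ are within $\ell_\infty$ distance $5r$ modulo $R$.
3. The vertex $x$ *stops* at the largest scale $r$ with $\sum_{r\le r'\le R}\mathit{load}_{r'}(x)>\vartheta$, if there is one. Its *piece* consists of its $r$-mates $y$ with $\Gamma y$ in the $r$-cell of $\Gamma x$. All of these stop at $r$ too.
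4. If $x$ does not stop, let $\beta(x)=\Gamma x\bmod R$. For each piece $P'$ that stops at $r$, call $\mathit{Place}(P',r,j+1)$ and translate the result into the $r$-cell of $\Gamma P'$ modulo $R$.

A call *owns* $(x,r)$ if $x\in P$, $r\le R$, and $x$ does not stop at a scale $\ge r$. Each $(x,r)$ is owned by exactly one call. The *$r$-group* of $x$ consists of those $r$-mates $y$ of $x$ in that call for which the call owns $(y,r)$.

Every $r$-group with $r<N$ lies in a $2r$-group. This is immediate if $r<R$. If $r=R$, the group lies in one piece of the last ancestor call whose scale exceeds $R$, and that call owns the scale $2R$ for the piece.

Let $\mathit{sep}(u,v)$ be the largest scale at which $u$ and $v$ are in different groups, or $0$ if there is none. For the final map $\beta$, define
$$\mathit{crowd}(x)=\sum_r r^{-d}\,\#\{y\ne x\text{ in the $r$-group of }x:\ |\beta(x)-\beta(y)|\le5r\}.$$

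**Lemma 2.1.** *The procedure runs in expected polynomial time. We always have $\mathit{crowd}(x)\le2h$, and for all $u,v$,*
$$\mathbb E\big[\,|\beta(u)-\beta(v)|+\mathit{sep}(u,v)\big]=O(\|u-v\|).$$

*Proof.* If a call owns $(x,r)$, it places $x$ in the $r$-cell of $\Gamma x$ modulo $R$. So the $r$-th term of $\mathit{crowd}(x)$ is at most $\mathit{load}_r(x)$ in that call. The loads owned by a call of depth $j$ sum to at most $2^{-j}h$. This proves the bound on $\mathit{crowd}$.

Now fix a call of depth $j$. Let $U_r$ be the set of points within $\ell_\infty$ distance $7r$ of $\{-R,0,R\}^d$. Then $\mathit{load}_r(x)$ is at most
$$\mathit{load}^*_r(x)=r^{-d}\,\#\{y\ne x:\ \Gamma x-\Gamma y\in U_r,\ \|\Gamma'x-\Gamma'y\|_\infty\le r\},$$
which does not depend on $\sigma$. Put $t=2^j\|x-y\|$. The vertex $y$ is counted with probability $O(\min(1,r/t)^d\min(1,kr/t))$. Multiplying by $r^{-d}$ and summing over scales gives $O(\lambda t^{-d})$. Hence
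$$\mathbb E\sum_r\mathit{load}^*_r(x)=O(\lambda2^{-j}h^2).$$
So $x$ stops with probability $O(\lambda h)\le1/10$. This bounds the running time.

Let $\gamma=A(x-y)/\|x-y\|$, a standard Gaussian vector. Given $\gamma$, the expectation of $\|\Gamma u-\Gamma v\|_1$ is $O(1+\|\gamma\|)2^j\|u-v\|$. The Gaussian density times $1+\|\gamma\|$ is still bounded and integrable, so the same computation gives
$$\mathbb E\Big[\|\Gamma u-\Gamma v\|_1\sum_r\mathit{load}^*_r(x)\Big]=O(\lambda h^2)\|u-v\|.\tag{2.1}$$

Suppose that the call contains $u$ and $v$. Let $r_1$ be the largest scale at which they are not mates. Let $r_2$ be the larger of their stopping scales, provided they are not in a common piece. Undefined values are $0$. If this is the last call containing both vertices, then
$$|\beta(u)-\beta(v)|+\mathit{sep}(u,v)=O(\|\Gamma u-\Gamma v\|_1+r_1+r_2).$$

A randomly shifted grid of side $r$ separates two points with probability at most their $\ell_1$ distance divided by $r$. Therefore
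$$\mathbb E r_1\le\mathbb E\|\Gamma u-\Gamma v\|_1+k\,\mathbb E\|\Gamma'u-\Gamma'v\|_1=O(2^j\|u-v\|).$$

If $r_2=r>r_1$, then some $x\in\{u,v\}$ stops at $r$, and $\Gamma u,\Gamma v$ lie in different $r$-cells. Averaging over $\vartheta$ and then over $\sigma$, this has probability at most
$$\sum_{x\in\{u,v\}}\frac{\mathit{load}^*_r(x)}{2^{-j}h}\cdot\frac{\|\Gamma u-\Gamma v\|_1}{r}.$$
By (2.1), $\mathbb E[r_2;\,r_2>r_1]=O(2^j\|u-v\|)$. The pair reaches depth $j$ with probability at most $10^{-j}$, and summing over $j$ completes the proof. ∎

### 2.2 Removing collisions

Give every $r$-group, at every scale, an independent uniform vector in $[0,r)^d$. Let $f(x)$ be the sum of $\beta(x)$, the vectors of the groups containing $x$, and one global uniform shift of the torus. By Lemma 2.1,
$$\mathbb E|f(u)-f(v)|=O(\|u-v\|).\tag{2.2}$$
An $s$-cell is *overloaded* if it contains $f(x)$ for more than $s^d$ vertices $x$.

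**Lemma 2.2.** *Condition on the outcome of $\mathit{Place}$, on the global shift, and on the vectors of all groups containing $u$ or $v$. Let $Q$ be an $s$-cell whose points are all within distance $4s$ of both $f(u)$ and $f(v)$. Then $Q$ is overloaded with probability at most $k^{-2}$.*

*Proof.* Let $p=\lceil C\lambda\rceil$ for a large constant $C$. Suppose we have also exposed the group vectors of fewer than $p$ other vertices, all of which landed in $Q$. Call these vertices and $u,v$ *old*. For a new vertex $y$, let $r\ge s$ be the largest scale at which its group contains no old vertex. There are three cases.

* If $r=N$, then $y$ lands in $Q$ with probability $(s/N)^d$.
* If $r<N$, then $y$ is in the $2r$-group of an old vertex $x$. It lands in $Q$ with probability at most $(s/r)^d$, and only if $|\beta(x)-\beta(y)|\le4s+2r$.
* If there is no such $r$, then $y$ is in the $s$-group of an old vertex $x$. It can land in $Q$ only if $|\beta(x)-\beta(y)|\le5s$.

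So the expected number of new vertices in $Q$ is at most
$$s^d\Big(\frac n{N^d}+2^d\sum_{x\text{ old}}\mathit{crowd}(x)\Big)\le s^d\Big(\frac1{1+\eta/2}+o(1)\Big).$$
Let $Y$ count the vertices other than $u,v$ that land in $Q$. By induction, $\mathbb E[Y(Y-1)\cdots(Y-p+1)]$ is at most the $p$-th power of this bound. If $Q$ is overloaded, the product is at least $(s^d-p)^p$, and $p=o(s^d)$. The lemma follows from Markov's inequality. ∎

*Proof of Theorem 2.1.* Start with the whole torus. Repeatedly split a cell of side greater than $r_0$ into its $2^d$ children, provided none of them is overloaded. We call the final cells *leaves*. No leaf is overloaded.

Independently, sample an ultrametric $d_T$ on $V$ with $d_T(u,v)\ge\|u-v\|$ and $\mathbb E\,d_T(u,v)=O(\log n)\|u-v\|$ [10]. Order $V$ by a depth first traversal of its tree. A Euclidean ball of radius $r$ around a vertex contains at most $r^d$ other vertices. So the ranks of $u$ and $v$ differ by at most $d_T(u,v)^d$.

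In each leaf, list the integer points by following a Hilbert curve through the $r_0$-cells. Assign the vertices of the leaf, in order, to an initial segment of this list. This defines an injection $\phi$. If $u,v$ are in the same leaf, their distance is $O(d_T(u,v)+r_0)$. (This last step is the method of [9, 18].)

Let $\Delta=|f(u)-f(v)|$, and let $r$ be the larger side of the leaves of $u$ and $v$. If $r\le\max(\Delta,r_0)$, the distance is $O(\Delta+r_0)$.

Otherwise, an $r$-cell containing $f(u)$ or $f(v)$ has an overloaded child. For each $r$, this has conditional probability $O(k^{-2})$ by Lemma 2.2. If the two leaves coincide, the expected distance is $O(k\|u-v\|)$. If they differ, the distance is $O(r)$, and $f(u),f(v)$ lie in different $r$-cells. The latter event has probability at most $d\Delta/r$ over the global shift. Summing over the at most $k$ scales and using (2.2) and $r_0=O(\|u-v\|)$, we get expected distance $O(\|u-v\|)$. ∎

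## 3 Finding a Spreading Embedding

**Theorem 3.1.** *For fixed $d\geq2$ and $0<\varepsilon\le1$, we can find in polynomial time a spreading embedding $F$ with*
$$\sum_{(u,v)\in E} w_{uv}\|F(u)-F(v)\|=O((\log n)^{1/2+\varepsilon})\,OPT .$$

### 3.1 Preliminaries

A metric has *negative type* if its square root is Euclidean. We use Bourgain's theorem [4] that every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$. We also use the following special case of [6, Theorem 1].

**Theorem 3.2.** (Chang, Naor and Ren [6]) *There are universal constants $c_1,c_2,c_3>0$, with $c_2>c_1$, for which the following holds. For every finite metric space $(V,\delta)$ of negative type and every $r>0$, there is a random nonempty set $\mathcal Z\subseteq V$ such that, whenever $\delta(x,y)\ge r$, with probability at least $c_3$ we have $y\in\mathcal Z$ and*
$$\delta(x,\mathcal Z)\ge \frac{c_1r}{\sqrt{1+\log\big(|B_\delta(x,c_2r)|/|B_\delta(x,c_1r)|\big)}} .$$

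Our parameters are
$$m=\lceil200d/\varepsilon\rceil,\qquad b=\lceil(\log n+1)^{1/m}\rceil,\qquad k=b^m,$$
$$K=b^3,\qquad D=(40K)^{8d},\qquad M=bD,\qquad\Lambda=DM^2K^2=O(b^{72d+8}).$$

Let $\Sigma$ be the set of multiples of $1/n$ in $[-n^4,n^4]$. A *system* $\mu$ specifies, for each pair $u\ne v$, a law for $(g(u),g(v))\in\Sigma^2$. It is *genuine* if these laws come from one random function $g:V\to\Sigma$. A linear inequality in the probabilities is *valid* if all genuine systems satisfy it.

When the pair is clear, we write $\nabla g=g(u)-g(v)$, and similarly for other functions. Let $\delta_\mu(u,v)=\mathbb E|\nabla g|$, and let $\iota$ be the metric with all nonzero distances equal to $1$.

We write $[x]_a$ for $x$ truncated to $[-a,a]$. For a random variable $Y$, define
$$\langle\!\langle Y\rangle\!\rangle=\inf\{\|\xi\|_2+b\Lambda\|\zeta\|_1:\ Y=\xi+\zeta\}.$$
This norm depends only on the law of $Y$, because we may replace $\xi$ and $\zeta$ by their conditional expectations given $Y$. It satisfies $\mathbb E|Y|\le\langle\!\langle Y\rangle\!\rangle\le b\Lambda\,\mathbb E|Y|$. Let $\nu_\mu(u,v)=\langle\!\langle\nabla g\rangle\!\rangle$.

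### 3.2 Splitting a system into layers

Fix a metric $\rho\ge\iota$ and a system $\mu$ for which $\delta_\mu$ satisfies the triangle inequality. Put
$$\delta=\delta_\mu+(\iota+\rho)/k .$$
Fix an interval $I=(\alpha,\alpha+bL]$ of logarithmic scales, with integers $\alpha$ and $L\ge b$, and a *shift* $z\in\{0,\dots,L-1\}$. For $t=0,\dots,b$, let
$$s_t=2^{\alpha+z+tL},\qquad q_t=s_t/K,\qquad a_t=bq_t,\qquad I_t=(\log s_t-L,\ \log s_t].$$
The intervals $I_t$ cover $I$. In our application $n^{-4}\le s_t\le n^4$. We omit the index $t$ when it is fixed.

**Centers.** A vertex $x$ is *regular* at scale $s$ if $|B_\delta(x,20s)|\le D|B_\delta(x,q)|$. Choose a maximal set of regular vertices at mutual distances greater than $2q$, and call them *centers*.

A ball of radius $9s$ contains at most $D$ centers. Indeed, their $q$-balls are disjoint, and all of them lie in the $20s$-ball of the center whose $q$-ball is smallest. The *portals* of a center $c$ are the centers within distance $3s$ of $c$.

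Let $\ell=\lceil\log2D\rceil$ and $x_c(v)=\max(0,\,2-\delta(v,c)/s)$. Define
$$\chi_c(v)=\frac{x_c(v)^\ell}{\max\big(1,\sum_{c'}x_{c'}(v)^\ell\big)} .$$
Then $\sum_c\chi_c(v)\le1$, with equality for regular $v$. Moreover,
$$\sum_c|\chi_c(u)-\chi_c(v)|\le4\ell\,\delta(u,v)/s\le b\,\delta(u,v)/s.\tag{3.1}$$
To see this, move along the segment from $x(u)$ to $x(v)$. At most $2D$ coordinates are nonzero, and each changes by at most $\delta(u,v)/s$. By Hölder's inequality, the derivative of $\chi$, as a map from $\ell_\infty$ to $\ell_1$, has norm at most
$$2\ell\,\|x\|_{\ell-1}^{\ell-1}/\max(1,\|x\|_\ell^\ell)\le2\ell(2D)^{1/\ell}\le4\ell .$$

**Views and lifts.** For a function $g:V\to\Sigma$ and a fixed $t$, let $\hat g$ be $g$ rounded down to a multiple of $q$. The *view* of $v$ consists of $g(v)$ and, for every $t$, the numbers
$$[\hat g(p)-\hat g(p')]_{\Lambda s},$$
where $p,p'$ range over $v$ and the centers within distance $5s$ of $v$. The number of possible views is at most $|\Sigma|(2\Lambda K+1)^{(b+1)(D+1)^2}$. This is polynomial in $n$ by the choice of $m$.

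A *lift* gives, for each pair $u\neq v$, a distribution on the pairs (view of $u$, view of $v$) that some function $g$ produces. It must satisfy two linear conditions:

1. The view of $v$ has the same law in all pairs containing $v$.
2. Each number $[\hat g(p)-\hat g(p')]_{\Lambda s}$ has the same law in every view containing it as it has in the distribution of the pair $p,p'$.

It is a lift *of* $\mu$ if the laws of $(g(u),g(v))$ are those of $\mu$. Every random function induces a lift.

Fix a lift of $\mu$, and choose a representative function for each pair of views. Then, in the probability space of a single pair $u,v$, we may treat $g$ as a random function on all of $V$.

**Layers.** We remove layers $f_0,\dots,f_b$ from $g$, starting at the finest scale. Let $g_0=g$ and $g_{t+1}=g_t-f_t$. The value $f_t(v)$ will be a function of the view of $v$, and $|f_t|\le a_t$. Consequently
$$|g_t-g|\le2\cdot2^{-L}a_t\le q_t.\tag{3.2}$$

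Fix $t$. For a center $c$, let $\mathcal A_c$ be the event that $|\hat g(p)-\hat g(c)|\le Ms$ for all portals $p$ of $c$. Define the random vector
$$Z_c=1_{\mathcal A_c}\big(\hat g(p)-\hat g(c)\big)_{p}.$$
Its Euclidean length is at most $\sigma=\sqrt DMs$. Note that $\sigma^2/q^2=\Lambda$.

Let $\psi$ be Huber's loss, defined by $\psi(0)=0$ and $\psi'(x)=[x]_a$. For a vertex $v$ with $\chi_c(v)>0$, put
$$Y_{c,v}=g_t(v)-\hat g(v)+[\hat g(v)-\hat g(c)]_{\Lambda s}.$$
The view of $v$ determines $\mathcal A_c$, $Z_c$ and $Y_{c,v}$. Let $\gamma_{c,v}$ minimize the strongly convex function
$$\Phi(\gamma)=\mathbb E\big[1_{\mathcal A_c}\psi(Y_{c,v}-\gamma\cdot Z_c)\big]+q^2\|\gamma\|^2/2 .$$
Define the truncated residual and the layer by
$$W_{c,v}=1_{\mathcal A_c}[Y_{c,v}-\gamma_{c,v}\cdot Z_c]_a,\qquad f_t(v)=\sum_c\chi_c(v)W_{c,v}.$$
The optimality condition is
$$q^2\gamma_{c,v}=\mathbb E[W_{c,v}Z_c].\tag{3.3}$$
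It implies $\sigma\|\gamma_{c,v}\|\le\Lambda a=\Lambda s/b^2$. So whenever the truncation in $Y_{c,v}$ is active, the residual exceeds $a$ in absolute value and has the sign of $\hat g(v)-\hat g(c)$. Therefore
$$W_{c,v}=1_{\mathcal A_c}\big[g_t(v)-\hat g(c)-\gamma_{c,v}\cdot Z_c\big]_a.\tag{3.4}$$

The regression coefficients form a deterministic Euclidean map:
$$G_t(v)=\sqrt{2D}\,\bigoplus_cG_{t,c}(v),\qquad G_{t,c}(v)=\chi_c(v)\,(\Lambda a,\ \sigma\gamma_{c,v}).$$

Finally, we compute $f_t(v)$ for each view and round it to an element of $\Sigma$, with total error at most $1/n$. The pairwise laws of the rounded values form a system $\mu_t$. We call $(\mu_t,I_t)$, for $t=0,\dots,b$, the *children* of $(\mu,I)$.

The first lemma says that a layer is obtained from the remainder by a positive semidefinite contraction, up to a small error.

**Lemma 3.1.** *Fix $t$ and a pair $u,v$. On the probability space of this pair, there are a random variable $\theta\in[0,1]$ and a self-adjoint operator $S$ such that $0\preceq\theta-S\preceq1$ and $\|S\zeta\|_\infty\le\Lambda\|\zeta\|_1$ for all $\zeta$. They satisfy:*

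*(a) $\nabla f_t=(\theta-S)\nabla g_t+e$, where $|e|\le\delta(u,v)/b$;*

*(b) $\|\nabla G_t\|=O(\sqrt D\Lambda)\,(\mathbb E|\nabla g_t|+\delta(u,v))$;*

*(c) $|\nabla f_t-\theta\,\nabla g_t|\le3\|\nabla G_t\|$ pointwise;*

*(d) if $u$ is regular and $\delta(u,v)\le q$, then $\mathbb E\theta\ge1-O(1/b)$.*

*Proof.* Let $\omega_c=\min(\chi_c(u),\chi_c(v))$. Consider a center with $\omega_c>0$, and write $\nabla\gamma_c=\gamma_{c,u}-\gamma_{c,v}$. By (3.4),
$$W_{c,u}-W_{c,v}=\theta_c\,(\nabla g_t-\nabla\gamma_c\cdot Z_c)$$
for a random variable $\theta_c\in[0,1]$. We may take $\theta_c=1$ when $\mathcal A_c$ holds and both residuals lie in $(-a,a)$.

Subtracting the equations (3.3) for $u$ and $v$ gives
$$\nabla\gamma_c=H^{-1}\mathbb E[\theta_c\nabla g_t\,Z_c],\qquad H=q^2\,\mathrm{Id}+\mathbb E[\theta_cZ_cZ_c^{\mathsf T}].$$
Define $S_c\zeta=\theta_cZ_c\cdot H^{-1}\mathbb E[\theta_c\zeta Z_c]$. Then $W_{c,u}-W_{c,v}=(\theta_c-S_c)\nabla g_t$. Since $\|H^{-1}\|\le q^{-2}$, we have
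$$\|S_c\zeta\|_\infty\le\Lambda\|\zeta\|_1,\qquad\sigma\|\nabla\gamma_c\|\le\Lambda\,\mathbb E|\nabla g_t| .$$
The operator $S_c$ is self-adjoint and positive semidefinite. Also $S_c\preceq\theta_c$, because
$$\langle\zeta,S_c\zeta\rangle=\max_\gamma\big(2\,\mathbb E[\theta_c\zeta\,\gamma\cdot Z_c]-\gamma^{\mathsf T}H\gamma\big)\le\max_\gamma\mathbb E\big[\theta_c\big(2\zeta\,\gamma\cdot Z_c-(\gamma\cdot Z_c)^2\big)\big]\le\mathbb E[\theta_c\zeta^2].$$

Put $\theta=\sum_c\omega_c\theta_c$ and $S=\sum_c\omega_cS_c$. These have the stated properties, since $\sum_c\omega_c\le1$.

(a) The error satisfies $|e|\le a\sum_c|\nabla\chi_c|$, which is at most $\delta(u,v)/b$ by (3.1).

(b) Using $\sigma\|\gamma_{c,v}\|\le\Lambda a$, we get
$$\|\nabla G_{t,c}\|\le\omega_c\sigma\|\nabla\gamma_c\|+2\Lambda a|\nabla\chi_c| .$$
Now sum over $c$.

(c) The first coordinate of $G_{t,c}$ shows that $\Lambda a|\nabla\chi_c|\le\|\nabla G_{t,c}\|$. Hence $\omega_c\sigma\|\nabla\gamma_c\|\le2\|\nabla G_{t,c}\|$, and
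$$|\nabla f_t-\theta\nabla g_t|\le\sum_c\big(\omega_c\sigma\|\nabla\gamma_c\|+a|\nabla\chi_c|\big)\le3\sum_c\|\nabla G_{t,c}\| .$$
At most $2D$ terms are nonzero, so the Cauchy–Schwarz inequality gives (c).

(d) By (3.1), $\sum_c\omega_c\ge1-1/b^2$. Fix $c$ with $\omega_c>0$. By the second lift condition and Markov's inequality, $\mathcal A_c$ fails with probability at most $D(3s+q)/(Ms)=O(1/b)$.

Since $u$ is regular, some center $p$ is within $2q$ of $u$. It is a portal of $c$, and it is within $3q$ of $v$. For $x\in\{u,v\}$, on $\mathcal A_c$ we have, by (3.2),
$$|Y_{c,x}-(Z_c)_p|\le2q+2\,\big|[\hat g(x)-\hat g(p)]_{\Lambda s}\big| .$$
By the second lift condition, the right side has expectation $O(q)$. Evaluating $\Phi$ at the $p$-th unit vector and using $\psi(y)\le a|y|$, we get $\min\Phi=O(aq)$.

A residual of absolute value at least $a$ incurs loss at least $a^2/2$. So the probability that $\mathcal A_c$ holds and such a residual occurs is $O(q/a)=O(1/b)$. Thus $\theta_c=1$ with probability $1-O(1/b)$. ∎

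The next lemma is the Pythagorean inequality. Its constant does not depend on the number of layers.

**Lemma 3.2.** *For every pair $u,v$, write $\nu=\nu_\mu(u,v)+\rho(u,v)/k$. Then*
$$\Big(\sum_{t=0}^b\nu_{\mu_t}(u,v)^2\Big)^{1/2}=O(\nu),\qquad\|\nabla G_t\|=O(\sqrt D\Lambda\,\nu)\ \text{ for all }t.$$

*Proof.* Note that $\delta(u,v)\le2\nu$. Take an optimal decomposition $\nabla g=\xi_0+\zeta_0$. Given $\nabla g_t=\xi_t+\zeta_t$, take $\theta_t,S_t,e_t$ from Lemma 3.1, and let $T_t=\theta_t-S_t$ and $\epsilon_t=S_t\zeta_t-e_t$. Define
$$\xi'_t=T_t\xi_t-\epsilon_t,\qquad\xi_{t+1}=(1-T_t)\xi_t+\epsilon_t,$$
$$\zeta'_t=\theta_t\zeta_t,\qquad\zeta_{t+1}=(1-\theta_t)\zeta_t .$$
Then $\nabla f_t=\xi_t'+\zeta'_t$ and $\nabla g_{t+1}=\xi_{t+1}+\zeta_{t+1}$.

Pointwise, $|\zeta_t|+\sum_{i<t}|\zeta'_i|=|\zeta_0|$. In particular,
$$\|\epsilon_t\|_2\le\Lambda\|\zeta_0\|_1+\delta(u,v)/b\le3\nu/b .$$
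Since $0\preceq T_t\preceq1$, we have $\|T_t\xi_t\|_2^2+\|(1-T_t)\xi_t\|_2^2\le\|\xi_t\|_2^2$. So the quantity
$$\Big(\|\xi_t\|_2^2+\sum_{i<t}\|\xi'_i\|_2^2\Big)^{1/2}$$
grows by at most $\sqrt2\|\epsilon_t\|_2$ in step $t$. It therefore stays $O(\nu)$ for all $b+1$ steps. Together with $b\Lambda\sum_t\|\zeta'_t\|_1\le\nu$, this gives
$$\Big(\sum_t\langle\!\langle\nabla f_t\rangle\!\rangle^2\Big)^{1/2}=O(\nu).$$
Rounding the layers adds only $O(\sqrt b/n)=O(\nu)$. We also have $\mathbb E|\nabla g_t|\le\|\xi_t\|_2+\|\zeta_t\|_1=O(\nu)$, so the bound on $G_t$ follows from Lemma 3.1(b). ∎

A pair that is separated by $g$ is also separated by the appropriate layer or by its Euclidean map.

**Lemma 3.3.** *Suppose that $u$ is regular at scale $s_t$ and $\delta(u,v)\le q_t$. If $\tau\ge1$ and $s_t<2^L\tau$, then*
$$\mathbb E_{\mu_t}\min(|\nabla g|,\tau)+3\|\nabla G_t\|\ge\mathbb E_\mu\min(|\nabla g|,\tau)-O(\tau/b).$$

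*Proof.* By Lemma 3.1(c), the left side is at least $\mathbb E\min(\theta|\nabla g_t|,\tau)-2/n$. Pointwise,
$$\min(\theta|\nabla g_t|,\tau)\ge\min(|\nabla g_t|,\tau)-(1-\theta)\tau .$$
Now apply Lemma 3.1(d), and note that $|\nabla g_t-\nabla g|\le4\tau/b^2$ by (3.2). ∎

### 3.3 Algorithm

Replacing each coordinate by its rank does not lengthen any edge, so some optimal arrangement lies in $\{1,\dots,n\}^d$. Let $g$ be a uniformly random one of its $d$ coordinates. For any budget $C\ge OPT$, the system of $g$ is supported on $[1,n]$ and satisfies
$$\sum_{(u,v)\in E} w_{uv}\,\delta_\mu(u,v)\le C,\tag{3.5}$$
$$\sum_{y\ne x}\max\big(0,\ 1-d\Pr[\,|g(x)-g(y)|\ge r+1\,]\big)\le(2r+1)^d-1\tag{3.6}$$
for all $x\in V$ and all integers $0\le r\le n$. Indeed, the term of $y$ vanishes unless $y$ is within $\ell_\infty$ distance $r$ of $x$ in the arrangement. These constraints define a polytope $\mathcal P_C$ of systems, with an obvious separation oracle.

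We look for a point of $\mathcal P_C$ that can be split recursively. The algorithm is given in Figure 1. The recursion has depth $m$, and all logarithmic scales that occur lie in $[-2k,2k]$.

---

**Figure 1: Algorithm for Finding a Spreading Embedding**

**Input:** A weighted graph. **Output:** A spreading embedding $F$.

1. **For** $C=1,2,4,\dots$, run the ellipsoid method on $\mathcal P_C$. Answer each query $\mu\in\mathcal P_C$ by setting $\rho:=\delta_\mu+\iota$ and calling $\mathit{Test}(\mu,(-1,k-1])$. **Stop** at the first accepted $\mu$.
2. Find a spreading embedding $F$ that minimizes $\max_{u\neq v}\|F(u)-F(v)\|/\rho(u,v)$, up to a factor of $2$.

**Subroutine** $\mathit{Test}(\mu,I)$

1. **If** $\delta_\mu$ violates the triangle inequality, or $\delta_\mu+\iota/k$ is not of negative type, **return** a valid inequality violated by $\mu$.
2. **If** $|I|=b$, **accept**.
3. **For each** shift $z$, use the ellipsoid method to search for a lift of $\mu$ all of whose children are accepted by $\mathit{Test}$. **If** the search fails, **return** a valid inequality violated by $\mu$.
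4. **Accept**.

---

**Lemma 3.4.** *$\mathit{Test}$ can be implemented in polynomial time. The inequalities it returns have encoding length bounded by a polynomial in $n$ alone.*

*Proof.* We use induction on $|I|$.

Triangle inequalities are valid. If $\delta_\mu+\iota/k$ is not of negative type, there is a unit vector $c$ with $\sum_uc_u=0$ and $\sum_{u,v}c_uc_v\delta_\mu(u,v)>1/k$. Approximating a top eigenvector, we find a vector $c$ with $O(\log n)$-bit entries and zero sum for which this quadratic form is still positive. The inequality $\sum_{u,v}c_uc_v\delta_\mu(u,v)\le0$ is valid, because $L_1$ metrics have negative type.

In Step 3, fix a shift. We first list the variables of the lift by testing which pairs of views are produced by some $g$. A pair of views fixes $g(u)$ and $g(v)$, and imposes constraints of the form $\hat g(p)\le\hat g(p')+\text{const}$. Start with all other values at $\max\Sigma$, and lower $g(p)$ by $1/n$ whenever such a constraint is violated. Every solution stays below the current function, so this decides feasibility in polynomial time.

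Given a candidate lift, we compute its layers by solving the regression problems in order. Each stage amplifies errors by a factor $O(\Lambda)$, so polynomial precision suffices. We then test the children. If all are accepted, the search succeeds.

Otherwise we obtain a valid inequality violated by some child. Freeze the maps from views to $\Sigma$ that define this child. The probabilities of the child are then sums of variables of the lift, so the inequality becomes a linear inequality in the lift, with the same coefficients. The candidate violates it. The lift induced by any random function satisfies it, because the frozen maps turn that function into another random function from $V$ to $\Sigma$. We give this inequality to the ellipsoid method.

Suppose that the search never succeeds. After polynomially many queries, the collected inequalities define a polytope of lifts that contains no lift of $\mu$ [12]. Its projection to the space of systems contains all genuine systems, but not $\mu$. By Farkas' lemma we find an inequality separating $\mu$ from this projection.

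We take this inequality from a basic dual solution. Since $\mu$ occurs only on the right-hand side of the linear program, the encoding length does not depend on $\mu$. The depth of the recursion is constant, so all bounds remain polynomial. ∎

Valid inequalities never cut off the system of the optimal arrangement. So Step 1 of the algorithm stops with $C\le2\,OPT$. Every edge has length at least $1$ in an arrangement, and hence
$$\sum_{(u,v)\in E} w_{uv}\,\rho(u,v)\le3\,OPT.\tag{3.7}$$
Step 2 is a convex program in the Gram matrix of $F$, because $x\mapsto x^{-d/2}$ is convex. It remains to bound its value.

### 3.4 Analysis

Consider the tree of accepted calls below the accepted root system. Each internal node has one lift, with $b+1$ children, for every shift.

At the root, $\nu_\mu\le b\Lambda\rho$. By Lemma 3.2 and the constant depth, $\nu_\mu=O(b\Lambda)\rho$ at every node. Since $b\Lambda=o(k)$, the metric $\delta$ of every node satisfies
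$$\rho/k\le\delta\le k\rho.\tag{3.8}$$
It also has negative type, being a sum of two metrics of negative type.

For $x\ne y$, let $\tau(x,y)$ be the largest integer such that $\Pr[\,|g(x)-g(y)|\ge\tau(x,y)\,]\ge1/(2d)$ in the root system. By (3.6), $1\le\tau(x,y)<n$, and for $r\ge1$,
$$\#\{y:\tau(x,y)\le r\}=O(r^d).$$
Since $\rho\ge\tau/(2d)$, we also have $|B_\rho(x,r)|=O(r^d)$ for $r\ge1$.

Call the ordered pair $(x,y)$, with $\tau=\tau(x,y)$, *critical* if
$$\rho(x,y)\le k^2\tau\qquad\text{and}\qquad|B_\rho(x,2k^2\tau)|\ge\tau^d/k^{d+1}.$$
Define the local growth
$$\mathit{gr}(x,\tau)=1+\log\frac{|B_\rho(x,k^2\tau)|}{|B_\rho(x,\tau/k^2)|}.$$

**Lemma 3.5.** *Every node $(\mu,I)$ of the tree has a Euclidean map $F_\mu$ with the following properties.*

*I. For all $u,v$,*
$$\|F_\mu(u)-F_\mu(v)\|=O(\sqrt{bD}\,\Lambda)\big(\nu_\mu(u,v)+|I|\,\rho(u,v)/k\big).$$

*II. Fix a constant $\kappa\in(0,1]$. Suppose that $(x,y)$ is critical, that $\tau=\tau(x,y)$ has $\log\tau\in I$, and that $\mathbb E_\mu\min(|g(x)-g(y)|,\tau)\ge\kappa\tau$. Then*
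$$\|F_\mu(x)-F_\mu(y)\|=\Omega_\kappa\big(\tau/\sqrt{\mathit{gr}(x,\tau)}\big).$$

*Proof.* We use induction on the height. The constants may change at each of the $m$ levels.

*Leaves.* Let $I=(\alpha,\alpha+b]$. For each of the $O(b)$ powers of two $r\in[2^\alpha/k,\,2^{\alpha+b}]$, apply Theorem 3.2 to $\delta$, and map $v$ to the random variable $\delta(v,\mathcal Z)\in L_2$. Let $F_\mu$ be the direct sum of these maps. It is $O(\sqrt b)$-Lipschitz with respect to $\delta$, which gives I.

In II we have $\delta(x,y)\ge\kappa\tau$, so we use the power of two $r\in(\kappa\tau/2,\kappa\tau]$. By (3.8), the ratio of balls in Theorem 3.2 is at most the ratio in $\mathit{gr}(x,\tau)$. This gives II.

*Internal nodes.* Let $L=|I|/b$. Indexing the maps and children by the shift as well, put
$$F_\mu=L^{-1/2}\bigoplus_{z=0}^{L-1}\bigoplus_{t=0}^{b}\big(G_{z,t}\oplus F_{\mu_{z,t}}\big).$$
Part I follows from Lemma 3.2, the induction hypothesis, and $\sqrt{b+1}\,L\le|I|$.

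For II, choose $z$ uniformly, and let $t$ be the index with $\log\tau\in I_t$. Then $\log s_t$ is uniform over the $L$ integers in $[\log\tau,\log\tau+L)$. Call $z$ *good* if $s_t\ge k^5\tau$ and $x$ is regular at scale $s_t$. We claim that at least half of the shifts are good.

The first condition excludes $O(\log k)=o(L)$ shifts. Let $j=\lceil\log20K\rceil$. Summing over the remaining scales $s$ and telescoping, we get
$$\sum_s\log\frac{|B_\delta(x,20s)|}{|B_\delta(x,s/K)|}\le j\log\frac{|B_\delta(x,40\cdot2^L\tau)|}{|B_\delta(x,k^4\tau)|}\le j\,(dL+O(\log k))\le2djL .$$
The second inequality uses (3.8), the upper bound on $\rho$-balls, and criticality. A scale at which $x$ is not regular contributes more than $\log D\ge8dj$. So there are at most $L/4$ such scales, and the claim follows.

For a good shift, $\delta(x,y)\le k^3\tau\le q_t$, so Lemma 3.3 applies. Either $\|G_{z,t}(x)-G_{z,t}(y)\|\ge\kappa\tau/9$, or the child $(\mu_{z,t},I_t)$ satisfies the hypothesis of II with $\kappa/2$. In both cases, the summands of this shift separate $x$ and $y$ by $\Omega_\kappa(\tau/\sqrt{\mathit{gr}(x,\tau)})$. Averaging over the shifts gives II. ∎

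*Proof of Theorem 3.1.* Let $\mu$ be the root system. Let $F'$ be Bourgain's embedding of $\rho$, scaled so that $\Omega(\rho/k)\le\|\nabla F'\|\le\rho$. Define
$$F^*=\sqrt k\,F_\mu\oplus F'.$$
By Lemma 3.5(I),
$$\|F^*(u)-F^*(v)\|=O(\sqrt k\cdot\sqrt{bD}\,\Lambda\cdot b\Lambda)\,\rho(u,v)=O(\sqrt k\,b^{165d})\,\rho(u,v).$$

Fix $x$. We bound $\sum_{y\neq x}\|F^*(x)-F^*(y)\|^{-d}$. For each of the at most $k$ powers of two $r\in[1,n)$, there are $O(r^d)$ vertices $y$ with $r\le\tau(x,y)<2r$. They are of three kinds.

* Those with $\rho(x,y)>k^2\tau(x,y)$ are at distance $\Omega(kr)$ from $x$ under $F'$. They contribute $O(k^{-d})$.
* The other non-critical ones all lie in a ball with at most $(2r)^d/k^{d+1}$ vertices. They are at distance $\Omega(r/k)$ from $x$ under $F'$, so they contribute $O(1/k)$.
* The critical ones satisfy the hypothesis of Lemma 3.5(II) at the root, with $\kappa=1/(2d)$. Let
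$$\Delta_r=1+\log\frac{|B_\rho(x,2k^2r)|}{|B_\rho(x,r/k^2)|}\le k .$$
They are at distance $\Omega(r\sqrt{k/\Delta_r})$ from $x$. Since $d\ge2$, they contribute $O((\Delta_r/k)^{d/2})=O(\Delta_r/k)$.

By telescoping, $\sum_r\Delta_r=O(k\log k)$. So the whole sum is $O(\log k)$, and multiplying $F^*$ by $O(\log k)$ makes it spreading.

Thus the program in Step 2 has value $O(\sqrt k\,b^{200d})=O(k^{1/2+\varepsilon})$. Together with (3.7), this proves the theorem. ∎

## 4 Approximation Algorithm for d-Dimensional Arrangement

*Proof of Theorem 1.1.* If $n$ is bounded by a constant, every arrangement in the cube is a constant factor approximation. Otherwise we may assume that $\varepsilon\le1$. Apply Theorem 3.1 with $\varepsilon/2$ to get a spreading embedding, and round it with Theorem 2.1. The arrangement lies in the required cube, and its expected cost is
$$O\big((\log\log n)^2\big)\cdot O\big((\log n)^{1/2+\varepsilon/2}\big)\,OPT=O\big((\log n)^{1/2+\varepsilon}\big)\,OPT.\qquad∎$$
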